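# Regression with Partially Observed Ranks on a Covariate of Unknown Distribution: Efficiency and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A list of the most discussed stocks reveals only the top $m$ ranks of a covariate among $n$ observations. For such data, Kim, Lim, Choi, Choi and Park (2017) gave an asymptotically normal estimator of the correlation between response and covariate. They require $m$ to be proportional to $n$ and the covariate distribution to be known up to location and scale. We remove both requirements. Under finite fourth moments, our estimator of a nonzero correlation is asymptotically normal at rate $\sqrt m$ whenever $m/n^{2/7}\to\infty$. It is efficient when the errors are normal and a positive fraction of the sample is ranked. We also determine the minimax rate for every $n$, every $m$ and every moment order $q>2$ of the covariate. The upper and lower bounds agree up to constants, except that a factor $m^{o(1)}$ remains for very short lists. The same estimator attains the upper bound without knowing $q$.

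## 1 Introduction

The problem comes from a data set analysed by Kim et al. (2017). Each day, a Korean portal listed the 30 stocks, out of 1,771, that drew the most discussion. Returns are available for all stocks, but investor attention is seen only through this list. The task is to estimate the correlation $\rho$ in a linear model from $n$ responses and the top $m$ ranks of the covariate.

Kim et al. score each rank by an expected order statistic of a distribution chosen in advance, and call this score the D-rank. Their Theorem 1 says that it maximizes the limiting correlation with the response. Their Theorem 2 says that least squares on it is asymptotically normal around $\rho$ when $m=[ns]$. Both theorems need the chosen distribution to be correct up to location and scale, although the covariate is never observed. A wrong choice is costly: their simulations show biases as large as $0.86$ at $\rho=0.7$.

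When the whole sample is ranked, $\rho^2$ is a correlation ratio, or first-order Sobol' index, and has a large literature (Kelley, 1935; Doksum and Samarov, 1995). Gamboa et al. (2022) and Chhaibi et al. (2026) prove limit theorems for a rank estimator. Klein and Rochet (2023), the closest work on efficiency, attain the efficient variance for bounded Lipschitz regression functions. Related dependence measures are treated by Dette and Han (2026) and Ngou et al. (2026). Minimax rates for the residual variance under smoothness conditions are studied by Wang et al. (2008), Shen et al. (2020) and Aronow and Lopatto (2026). All these results use the covariate, or its rank, for every observation.

We improve Theorem 2 of Kim et al. in three ways. First, asymptotic normality is obtained with no knowledge or smoothness of the covariate distribution, and $m/n$ may tend to zero. Second, for normal errors and $m/n\to s>0$, the limiting variance is the smallest possible. Finally, we give uniform upper and lower bounds for all list lengths. They show, for example, that under fourth moments uniform root-$n$ estimation is possible exactly when $O(\sqrt n)$ observations are unranked.

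Several ingredients are borrowed. Estimating a variance from neighbouring responses is classical (Rice, 1984). Graded partitions for monotone functions appear in Birgé (1987), and thresholded estimators of quadratic functionals in Cai and Low (2006). Our last lower bound follows Wang et al. (2008) and Shen et al. (2020) in hiding noise in the signal by moment matching, and the latter in using cells with boundedly many observations. The added difficulty here is that the signal must be monotone.

Section 2 constructs the scores. Section 3 defines the estimator and states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2 Data-Guided Scores for Ranks

Let $(X_i,\epsilon_i)$, $i\le n$, be IID, with $\epsilon_i$ centred and independent of $X_i$, and let
$$Y_i=\mu_Y+\rho\sigma_Y\frac{X_i-\mu_X}{\sigma_X}+\epsilon_i. \tag{1}$$
The distribution function $F$ of $X$ is continuous and unknown. Write $X_{(1)}>\dots>X_{(n)}$, and let $Y_{[r]}$ and $\epsilon_{[r]}$ be the response and error paired with $X_{(r)}$. We observe all the $Y_i$ and know which observations have ranks $1,\dots,m$. The unranked fraction is $u=1-m/n$.

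Our estimator is invariant under changes of location and scale. We therefore take $X$ and $Y$ to be standardized and write
$$Y=\rho X+\sigma e,\qquad \sigma^2=1-\rho^2,\qquad \kappa=\mathrm Ee^4.$$

The scores are averages of responses over blocks of ranks, with shorter blocks near the ends of the list. For $1\le r<m$, put $\bar r=\min(r,m-r)$ and $w_r=\bar r\log^2(4m/\bar r)$. Given an integer $j\ge1$, cut $\{1,\dots,m\}$ between $r$ and $r+1$ whenever
$$\Big\lfloor j\sum_{i\le r}w_i^{-1}\Big\rfloor>\Big\lfloor j\sum_{i<r}w_i^{-1}\Big\rfloor .$$
Let $d_j$ be the number of blocks, and let $\Pi_j$ be the projection of $\mathbb R^m$ that averages within blocks.

**Lemma 1.** *We have $d_j\le j$. For every $2<q\le\infty$ and every monotone $\theta\in\mathbb R^m$,*
$$\|\theta-\Pi_j\theta\|^2\le C_q\frac mj\Big(\frac1m\sum_{r=1}^m|\theta_r|^q\Big)^{2/q}.$$

The usual conventions apply throughout when $q=\infty$.

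Let $\bar Y$ and $S^2$ be the empirical mean and variance of all responses, and let $S_0^2$ be the empirical variance of the unranked ones. The divisors are $n$ and $n-m$. Define the pilot statistic
$$D=\frac1S\Big(\frac1{\lfloor m/2\rfloor}\sum_{r\le m/2}Y_{[r]}-\bar Y\Big).$$
Let $J$ be the largest power of two not exceeding $\min(m,1+mD^2)^{3/4}$. With $y=(Y_{[1]},\dots,Y_{[m]})$, the *data-guided scores* are the coordinates of $\Pi_Jy$.

## 3 Simple Linear Regression

The ranked observations identify the error variance, and the whole sample identifies the variance of $Y$. The ratio of these variances is $1-\rho^2$, whatever $F$ may be.

### 3.1 The Estimator

Fix $\lambda>0$ and an integer $g\ge2$. We first define an estimate $\hat\sigma^2$ and a threshold level $b$.

*Long lists, $m\ge n^{5/6}$.* Put
$$\hat\sigma^2=\frac{\|y-\Pi_Jy\|^2}{m-d_J},\qquad b=\sqrt{u/m}.$$

*Short lists, $m<n^{5/6}$.* The top covariate values may now be widely spread, so we screen out steep stretches. Put
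$$h=\lceil m/g\rceil,\quad \hat V=1+\frac{|Y_{[h]}-Y_{[m]}|}{S_0},\quad L=\big\lceil (m/\hat V)^{2/3}\big\rceil,\quad N=\Big\lfloor\frac{m-h-1}{g(g+2)L}\Big\rfloor .$$

1. Starting at rank $h+1$, form $gN$ consecutive segments of $(g+2)L$ ranks. The first $L$ and last $L$ ranks of a segment are its flanks, and the rest is its core.
2. Discard the $N$ segments with the largest absolute difference between the mean responses on their two flanks. Break ties by position.
3. Split each remaining core into $L$ groups of $g$ consecutive ranks. Let $\tilde\sigma^2$ be the average of the unbiased sample variances of the responses in these groups.

Then put
$$\hat\sigma^2=\min(\tilde\sigma^2,S^2),\qquad b=\sqrt{u/m}+(\hat V/m)^{4/3}.$$

In both cases, define
$$\hat W=\begin{cases}S^2-\hat\sigma^2,& m\le n/2,\\ u(S_0^2-\hat\sigma^2),& m>n/2,\end{cases}$$
with $\hat W=0$ if $m=n$. This is the poorly determined part of the explained variance, and we remove it when it cannot be distinguished from noise:
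$$\hat Q=S^2-\hat\sigma^2-\hat W\,\mathrm I\{\min(\hat W/S^2,D^2)\le\lambda b\},\qquad \hat\rho=\operatorname{sgn}(D)\frac{\sqrt{\hat Q_+}}{S}. \tag{2}$$
Set $\hat\rho=0$ if a required quantity is undefined. We always have $|\hat\rho|\le1$.

### 3.2 Asymptotic Normality and Efficiency

**Theorem 1.** *Suppose that $\mathrm EX^4<\infty$, $\kappa<\infty$, $m\to\infty$ and $m/n\to s\in[0,1]$. Put $\Delta_s=\mathrm I\{F(X)>1-s\}$.*

*(i) If $0<|\rho|<1$ and $m\ge n^{5/6}$, then $\sqrt m(\hat\rho-\rho)\to N(0,v_s)$ in distribution, where*
$$v_s=\frac{(1-\rho^2)^2}{4\rho^2}\Big\{\kappa-1+s\operatorname{var}(Y^2)-2\,\mathrm E\big[\Delta_sY^2(e^2-1)\big]\Big\}. \tag{3}$$

*(ii) If $0<|\rho|<1$, $m<n^{5/6}$ and $X_{(h)}-X_{(m)}=o_P(m^{5/8})$, the same holds with the braces in (3) replaced by*
$$\frac{g(g+2)}{(g-1)^2}\Big(\kappa-1+\frac2{g-1}\Big).$$
*The condition on $X_{(h)}-X_{(m)}$ holds if $m/n^{2/7}\to\infty$. It also holds, with no growth condition on $m$, if the hazard rate of $X$ is bounded away from zero in the upper tail.*

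*(iii) If $\rho=0$, then $\hat\rho=O_P(m^{-1/2})$.*

Three remarks relate this result to earlier work. First, when $s=1$, the proof shows that $\hat\rho$ is within $o_P(n^{-1/2})$ of the Pearson correlation of the unobserved complete data. For $m=n$ this agrees with the literature on correlation ratios.

Second, for long lists the proof gives $m^{-1}\sum_r\{(\Pi_Jy)_r-\rho X_{(r)}\}^2\to0$ in probability. With full ranks, the fitted scores therefore reach the limiting correlation $|\rho|$, as a correctly specified D-rank does in absolute value.

Third, Theorem 2 of Kim et al. is stated under finite variance and the existence of certain limits. Its proof neglects the errors of $\bar Y$ and $S$, which are generally of order $n^{-1/2}$ or larger, so we do not compare with its variance formula. Theorem 3 below shows that, for unknown $F$, fewer than four moments of $X$ do not allow a uniform root-$n$ rate.

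**Theorem 2.** *In Theorem 1(i), suppose that $e$ is normal and $s>0$. For every $v<v_s$, there is a one-parameter family $P_\tau$ in model (1), with normal errors, correlations $\rho_\tau$ and $P_0$ the true law, such that every estimator sequence $\tilde\rho$ satisfies*
$$\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|\tau|\le C/\sqrt n}m\,\mathrm E_\tau(\tilde\rho-\rho_\tau)^2\ge v.$$
*Under $P_\tau$ with $\tau=C/\sqrt n$, for any real $C$, $\sqrt m(\hat\rho-\rho_\tau)$ converges in distribution to $N(0,v_s)$.*

Thus $\hat\rho$ is efficient even against competitors who know that the errors are normal.

### 3.3 Minimax Rates

Fix $2<q\le\infty$ and $K\ge20$. Let $\mathcal P_q$ consist of all laws in model (1) with $\|X-\mu_X\|_q\le K\sigma_X$ and $\kappa\le K$. Put $A=(n/m)^{1/q}$ and, for $0\le t\le1$,
$$\Psi_1(t)=m^{-1/2}+t\,n^{-(1-2/q)}+\min\big\{t\,u^{1-2/q},\ t^{-1}\sqrt{u/m}\big\},$$
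$$\Psi_2(t)=\min\big\{t,\ t^{1/3}(A/m)^{4/3}\big\}.$$
Both minima are zero at $t=0$.

**Theorem 3.** *(i) For every $\alpha>0$ there is $\lambda_0$ with the following property. For each $\lambda\ge\lambda_0$ there is $M$ such that, for all $2\le m\le n$ and all $P\in\mathcal P_q$,*
$$P\big\{|\hat\rho-\rho|>M[\Psi_1(|\rho|)+\Psi_2(|\rho|)]\big\}\le\alpha .$$

*(ii) For every $\eta>0$ there is $c>0$ such that, for all $2\le m\le n$, all $t\in[m^{-1/2},1]$ and every estimator $\tilde\rho$,*
$$\sup_{P\in\mathcal P_q:\ t/2\le\rho\le t}P\big\{|\tilde\rho-\rho|\ge c[\Psi_1(t)+m^{-\eta}\Psi_2(t)]\big\}\ge\frac14 .$$
*The constants may depend on $q$, $K$ and $g$, but not on $n$, $m$ or $t$.*

If $m\ge n^{8/(8+5q)}$, then $\Psi_2\le m^{-1/2}$, so $\Psi_1(t)$ is the exact rate at every signal size in (ii). For $q=4$ this threshold is $n^{2/7}$. At any smaller power of $n$, part (ii) rules out uniform root-$m$ estimation, even over $\rho\ge1/2$.

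Maximizing over $t$ gives the rate over the whole class:
$$n^{-1/2}+n^{-(1-2/q)}+u^{3/4-1/q}m^{-1/4}+\min\{1,(A/m)^{4/3}\}. \tag{4}$$
Only the last term is subject to a factor $m^{o(1)}$. To obtain (4) when $u>0$, note that the two entries of the minimum in $\Psi_1$ agree at $t=u^{1/q-1/4}m^{-1/4}$. Since $u\ge1/n$, this value lies in $[m^{-1/2},1]$ up to a constant factor.

In particular, uniform root-$n$ estimation is possible if and only if
$$q\ge4\quad\text{and}\quad n-m=O\big(n^{(2q-4)/(3q-4)}\big).$$

## 4 Examples

For normal errors and $s>0$, the limiting variance of $\sqrt n(\hat\rho-\rho)$ is
$$\frac{v_s}{s}=(1-\rho^2)^2\Big\{1+\frac{\rho^2}{4}(\mathrm EX^4-3)+\frac{1-s}{2s\rho^2}\Big\}.$$
The last term is the exact cost of the missing ranks. For a normal covariate with $\rho=0.7$, ranking half the sample multiplies the complete-data variance by about $2.02$.

The uniform, normal and gamma covariates simulated by Kim et al. satisfy the hazard condition. For them, Theorem 1 covers arbitrarily slow growth of $m$.

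For $q=4$, the rate (4) has five regimes.

| Length of the list | Minimax rate |
|---|---|
| $n-m\le\sqrt n$ | $n^{-1/2}$ |
| $\sqrt n\le n-m\le n/2$ | $(n-m)^{1/2}n^{-3/4}$ |
| $n^{4/17}\le m\le n/2$ | $m^{-1/4}$ |
| $n^{1/5}\le m\le n^{4/17}$ | $(n/m^5)^{1/3}m^{o(1)}$ |
| $m\le n^{1/5}$ | $m^{o(1)}$ |

## 5 Conclusion

The correlation can be estimated from a top-$m$ list without specifying the covariate distribution. Theorem 3 also shows when distributional knowledge is needed. If a fixed fraction is unranked and $|\rho|$ is of order $m^{-1/4}$, no method achieves a uniformly vanishing relative error over $\mathcal P_q$.

The method relies on the common error variance in (1), and its guarantees concern large $m$. We have not determined the factor $m^{o(1)}$ for very short lists, or the efficient variance when the errors are non-normal or $s=0$.

## Appendix

### A.1 Proof of Lemma 1

On $(0,m/2]$, the function $w(x)=x\log^2(4m/x)$ satisfies $0\le w'(x)\le\log^2(4m/x)$. Hence
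$$\sum_r w_r^{-1}\le2\int_0^{m/2}\frac{dx}{w(x)}=\frac2{\log8}<1,$$
so $d_j\le j$.

In a block $\{a,\dots,a'\}$ we have $\sum_{r=a}^{a'-1}w_r^{-1}<1/j$. Since $w_r$ first increases and then decreases, it follows that $\min(r-a+1,a'-r)\le w_r/j$ for $a\le r<a'$.

The sequence $\vartheta_r=\theta_r|\theta_r|$ is monotone, and $(\theta_i-\theta_l)^2\le2|\vartheta_i-\vartheta_l|$. The block's centred sum of squares is therefore
$$\frac{\sum_{a\le i<l\le a'}(\theta_i-\theta_l)^2}{a'-a+1}\le2\sum_{r=a}^{a'-1}\frac{(r-a+1)(a'-r)}{a'-a+1}|\vartheta_r-\vartheta_{r+1}|\le\frac2j\sum_{r=a}^{a'-1}w_r|\vartheta_r-\vartheta_{r+1}|.$$
Add over blocks and sum by parts, with $w_0=w_m=0$, to get
$$\|\theta-\Pi_j\theta\|^2\le\frac2j\sum_{r=1}^m\theta_r^2|w_r-w_{r-1}|.$$
For $p=q/(q-2)$, Jensen's inequality gives $\sum_r|w_r-w_{r-1}|^p\le2\int_0^{m/2}\log^{2p}(4m/x)\,dx\le C_qm$. Hölder's inequality finishes the proof. ∎

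### A.2 Uniform Expansions

Here $Z=O_P(a)$ means that for each $\alpha>0$ there are $C$ and $m_0$ such that $P(|Z|>Ca)\le\alpha$ for all $m_0\le m\le n$ and all $P\in\mathcal P_q$. The quantity $a$ may be random. Nothing in this section depends on $\lambda$.

Given the covariates, the $\epsilon_{[r]}$ are IID. Write
$$\theta_r=\rho X_{(r)},\qquad \zeta=\frac{|\rho|}{\sqrt m}+\frac1m,\qquad G_j=\frac1j\sum_{r\le j}(\epsilon_{[r]}^2-\sigma^2),$$
and $M_q=(n^{-1}\sum_i|X_i|^q)^{1/q}=O_P(1)$. Let $S_X^2$ be the empirical variance of the $X_i$. Let $W_0$ be $u$ times the empirical variance of $\theta_{m+1},\dots,\theta_n$, with $W_0=0$ if $m=n$.

Expanding squares and applying Chebyshev's inequality conditionally gives
$$S^2=\rho^2S_X^2+\sigma^2+G_n+O_P(|\rho|n^{-1/2}+n^{-1}), \tag{5}$$
$$uS_0^2=W_0+u\sigma^2+G_n-(1-u)G_m+O_P\big(\sqrt{W_0/n}+n^{-1}\big). \tag{6}$$
For independent centred variables and $1\le p\le2$, we have $\mathrm E|\sum Z_i|^p\le2\sum\mathrm E|Z_i|^p$ (von Bahr and Esseen, 1965). Taking $p=\min(q,4)/2$ gives
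$$|S_X^2-1|+|S^2-1|=O_P(n^{-1/2}+n^{-(1-2/q)}). \tag{7}$$
By Hölder's inequality, $n^{-1}\sum_{i\in I}X_i^2\le(|I|/n)^{1-2/q}M_q^2$ for every index set $I$. Thus $W_0=O_P(\rho^2u^{1-2/q})$. For short lists, the same inequality for the top $m$ indices, together with (6), shows that $S_0\to1$ in probability, uniformly.

**Lemma 2.** *We have $SD=\rho\nu+O_P(m^{-1/2})$, where $\nu>0$, $1/\nu=O_P(1)$ and $\nu=O_P(n/m)$.*

*Proof.* Put $m'=\lfloor m/2\rfloor$, $\Gamma(j)=\sum_{r\le j}(X_{(r)}-\bar X)$ and $\nu=\Gamma(m')/m'$. The remainder is centred, with variance at most $1/m'$.

The sequence $\Gamma$ is concave, vanishes at $0$ and $n$, and has maximum $\Gamma_*=\frac12\sum_i|X_i-\bar X|$. Since $m'\le n/2$, we get $\Gamma_*/n\le\nu\le\Gamma_*/m'$. Finally, $2\Gamma_*/n=\mathrm E|X|+O_P(n^{-1/2})$. By Hölder's inequality, $\|X\|_2=1$ and $\|X\|_q\le K$ bound $\mathrm E|X|$ away from zero. ∎

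**Lemma 3.** *(a) For long lists, $\hat\sigma^2=\sigma^2+G_m+O_P(m^{-11/20})$. If $m>n/2$, the remainder is also $O_P(\zeta)$.*

*(b) For short lists, let $\tilde\sigma_0^2$ be the average sample variance of the errors in the retained groups. Then $\tilde\sigma_0^2=\sigma^2+O_P(m^{-1/2})$ and*
$$\tilde\sigma^2=\tilde\sigma_0^2+B+O_P(\sqrt{B/m}),$$
*where $B\ge0$ and $B\,\mathrm I(\hat V\le m)=O_P\{(\hat V/m)^{4/3}\}$.*

*Proof.* (a) Put $T=1+m\rho^2$. Let $T_*=T$ if $m>n/2$, and $T_*=m$ otherwise. By Lemma 2, with arbitrarily high probability $J$ lies in the nonrandom set $\mathcal J$ of powers of two in $[cT^{3/4},CT_*^{3/4}]$, for suitable $c$ and $C$.

Regard $\theta$ and $\epsilon$ as vectors indexed by the top $m$ ranks, and put $B_j=\|\theta-\Pi_j\theta\|^2$. Then
$$\|y-\Pi_jy\|^2=(m-d_j)\sigma^2+mG_m+B_j+2\langle\theta-\Pi_j\theta,\epsilon\rangle-(\|\Pi_j\epsilon\|^2-d_j\sigma^2).$$
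Lemma 1 gives $B_j\le C_qM_q^2A^2T/j$. The last two terms have conditional second moments at most $4B_j$ and $(\kappa+2)j$. These bounds sum geometrically over $\mathcal J$. Hence the last three terms are $O_P(A^2T^{1/4}+T_*^{3/8})$, simultaneously for all $j\in\mathcal J$.

Also $d_J\le m^{3/4}$ and $d_JG_m=O_P(\sqrt J)$. Therefore
$$\hat\sigma^2=\sigma^2+G_m+O_P\{(A^2T^{1/4}+T_*^{3/8})/m\}.$$
The first claim follows from $A^2\le n/m\le m^{1/5}$. The second follows from $A^2\le2$ and $\sqrt T/m\le\zeta$.

(b) Condition on the covariates, the unranked errors, $\epsilon_{[h]}$ and $\epsilon_{[m]}$. This fixes $L$ and $N$, and $NL\asymp m$ because $L\le m^{2/3}+1$. The flank difference of segment $i$ is $t_i+\eta_i$, where $t_i$ comes from $\theta$ and $\mathrm E\eta_i^2\le2/L$.

By monotonicity, $\sum_i|t_i|\le|\theta_h-\theta_m|=O_P(\hat V)$. Since the $N$ largest differences were discarded, every retained segment satisfies
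$$|t_i+\eta_i|\le N^{-1}\sum_l|t_l+\eta_l|=O_P(\hat VL/m+L^{-1/2}).$$
Let $B$ be the average sample variance of $\theta$ in the retained groups. Within core $i$, the ranges of $\theta$ over the groups sum to at most $|t_i|$. Their sample variances thus sum to at most $t_i^2$, and
$$B\le\frac1{NL}\sum_{i\text{ retained}}t_i^2=O_P(\hat V^2L/m^2+L^{-2}).$$
If $\hat V\le m$, then $L\asymp(m/\hat V)^{2/3}$, which gives the stated bound.

Now condition on the flank errors too. The retained groups are then fixed, and their errors are still IID. This proves the claim for $\tilde\sigma_0^2$. The cross term $\tilde\sigma^2-\tilde\sigma_0^2-B$ is conditionally centred, with variance at most $CB/m$. ∎

**Lemma 4.** *There are random variables $W\ge W_0$ and $H$ such that*
$$S^2-\hat\sigma^2=\rho^2S_X^2+H+O_P(\zeta),\qquad \hat W=W+H+O_P(\zeta),$$
$$H=O_P(b),\qquad W=O_P(\rho^2u^{1-2/q}),\qquad b=O_P\{\sqrt{u/m}+(|\rho|A/m)^{4/3}\}.$$

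*Proof.* Suppose $m>n/2$, so that the list is long once $m$ is large. Take $W=W_0$ and $H=G_n-G_m$, whose variance is $(\kappa-1)\sigma^4u/m$. Equation (5) and Lemma 3(a) give the first expansion. Equation (6) gives the second in the sharper form
$$\hat W=W_0+H+O_P\big(\sqrt{W_0/n}+n^{-1}+u\zeta\big). \tag{8}$$

Suppose $m\le n/2$. Take $W=\rho^2S_X^2$ and $H=\hat W-W$. For long lists, $H=O_P(b)$ follows from (5) and Lemma 3(a). For short lists it follows from Lemma 3(b) on $\{\hat V\le m\}$, since truncating $\tilde\sigma^2$ at $S^2$ cannot increase $|H|$. On $\{\hat V>m\}$, we have $b>1$ and $|H|\le S^2+S_X^2$.

It remains to bound $b$ for short lists. At least $h$ covariates are at least $X_{(h)}$, and at least $m$ are at most $X_{(m)}$. Hence
$$X_{(h)}-X_{(m)}\le\{(n/h)^{1/q}+(n/m)^{1/q}\}M_q=O_P(A). \tag{9}$$
Thus $\hat V=O_P(1+|\rho|A)$, as required. ∎

### A.3 Proof of Theorem 1

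The true law lies in $\mathcal P_4$ for some $K$, so Section A.2 applies.

For (iii), we have $W=0$ and $\zeta=1/m$. If the indicator in (2) is one, Lemma 4 gives $\hat Q=O_P(1/m)$. Otherwise $b<D^2/\lambda=O_P(1/m)$, and the same bound holds.

In (i) and (ii), $b\to0$ and $|D|$ stays away from zero in probability. If $s<1$, then
$$W\ge W_0\to\rho^2(1-s)\operatorname{var}(X\mid\Delta_s=0)>0,$$
so the indicator vanishes with probability tending to one. If $s=1$, then, with probability tending to one, the indicator is one only when $\hat W\le\lambda bS^2=o_P(n^{-1/2})$. In this case (8) also gives $\hat W\ge-o_P(n^{-1/2})$.

Either way, $\hat Q=S^2-\hat\sigma^2+o_P(m^{-1/2})$. By Lemma 2, $D$ has the sign of $\rho$ with probability tending to one. The delta method gives
$$\hat\rho-\rho=\frac{\sigma^2(S^2-1)-(\hat\sigma^2-\sigma^2)}{2\rho}+o_P(m^{-1/2}). \tag{10}$$

For (i), insert Lemma 3(a). If $s=0$, only $G_m$ contributes, and the result follows. If $s>0$, the ranked set and $\{i:F(X_i)>1-s\}$ differ in $o_P(n)$ indices, chosen independently of the errors. Consequently
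$$\hat\rho-\rho=\frac1n\sum_{i=1}^n\psi_{s,i}+o_P(n^{-1/2}),\qquad \psi_s=\frac{1-\rho^2}{2\rho}\Big\{Y^2-1-\frac{\Delta_s}{s}(e^2-1)\Big\}. \tag{11}$$
The central limit theorem applies, and $s\,\mathrm E\psi_s^2=v_s$. Note that $\psi_1=XY-\rho(X^2+Y^2)/2$ is the influence function of the Pearson correlation.

For (ii), $\hat V=o_P(m^{5/8})$, so $B=o_P(m^{-1/2})$. The truncation at $S^2$ is asymptotically inactive because $\rho\ne0$, and $S^2-1=o_P(m^{-1/2})$. Conditionally, $\tilde\sigma_0^2$ is an average of
$$(g-1)NL\sim\frac{m(g-1)^2}{g^2(g+2)}$$
IID variables with a fixed law. Their mean is $\sigma^2$ and their variance is $\sigma^4\{\kappa-1+2/(g-1)\}/g$. The central limit theorem and (10) give the result.

The first sufficient condition in (ii) follows from (9) with $q=4$. If the hazard rate is at least $c$ in the upper tail, then, with probability tending to one,
$$X_{(h)}-X_{(m)}\le\frac1c\log\frac{1-F(X_{(m)})}{1-F(X_{(h)})}=O_P(1).\qquad∎$$

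### A.4 Proof of Theorem 2

Take a bounded $a_1$ with $\int a_1\,dF=0$, a bounded Lipschitz $a_2$, and $c\in\mathbb R$. Under $P_\tau$, let
$$Z\sim(1+\tau a_1)\,dF,\qquad X=Z+\tau\sigma a_2(Z)/\rho,\qquad Y=\rho X+\sigma(1+\tau c)e.$$
For small $\tau$, the ranks of $X$ are those of $Z$. The law of $(Z,Y)$ is differentiable in quadratic mean at $0$, with score
$$\varphi=a_1(Z)+a_2(Z)e+c(e^2-1).$$

Choose $s'\in(s,1)$, or $s'=1$ if $s=1$. Put $\Delta=\mathrm I\{F(Z)>1-s'\}$ and $O=(Y,\Delta,\Delta Z)$. With probability tending to one, uniformly for $|\tau|\le C/\sqrt n$, at least $m$ of the $\Delta_i$ equal one. On this event the data are a function of the IID variables $O_i$.

We use two standard results.

- A measurable image of a model that is differentiable in quadratic mean is again so. Here its score is $\mathrm E(\varphi\mid O)$ (Le Cam and Yang, 1988).
- In such a model with information $I>0$, the local asymptotic minimax risk of $\sqrt n(\tilde\rho-\rho_\tau)$, for any bowl-shaped loss, is at least the risk of $N(0,\dot\rho^2/I)$. Here $\dot\rho$ is the derivative of $\rho_\tau$ at $0$ (van der Vaart, 1998, Theorem 8.11).

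Apply the second result to truncated quadratic losses, for which the exceptional event is negligible, and let the truncation level grow. The left side in Theorem 2 is then at least $s\dot\rho^2/I$, where $I=\mathrm E\{\mathrm E(\varphi\mid O)^2\}$.

Direct differentiation gives $\partial_\tau\operatorname{var}_\tau(Y)|_0=\mathrm E(Y^2\varphi)$. The derivative of the log error variance is $2c=\mathrm E\{\Delta(e^2-1)\varphi\}/s'$. Hence
$$\dot\rho=\mathrm E(\psi_{s'}\varphi), \tag{12}$$
and this identity also holds with $s$ in place of $s'$.

The variable $\psi_{s'}$ is a function of $O$. We claim that it lies in the $L^2$ closure $\mathcal T$ of the linear space of scores $\mathrm E(\varphi\mid O)$. First, $\mathcal T$ contains
$$Y^2-1=\rho^2(Z^2-1)+2\rho\sigma Ze+\sigma^2(e^2-1).$$
It also contains $\mathrm E(e^2-1\mid O)=\Delta(e^2-1)+(1-\Delta)k_0(Y)$, where $k_0(Y)$ is centred given $\Delta=0$. If $s'=1$, this proves the claim. Otherwise, it suffices to show that the functions $\mathrm E\{a(Z)\mid Y,\Delta=0\}$, for bounded $a$, are dense in $L^2(Y\mid\Delta=0)$. Centring $a$ on $\{\Delta=0\}$ and extending it by zero then puts $(1-\Delta)k_0(Y)$ in $\mathcal T$.

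Let $k$ be orthogonal to all these functions. Then $\mathrm E\{k(Y)\mid Z\}=0$ almost surely on $\{\Delta=0\}$. Since $F$ is continuous,
$$\int k(y)\exp\Big(-\frac{y^2}{2\sigma^2}+\frac{\rho zy}{\sigma^2}\Big)dy=0,$$
with absolute convergence, for uncountably many $z$. These points accumulate in the interior of their convex hull, where this Laplace transform is analytic. The transform therefore vanishes identically there, so $k=0$. The claim follows.

By (12), $\dot\rho^2/I$ can be made arbitrarily close to $\mathrm E\psi_{s'}^2$, which tends to $v_s/s$ as $s'\downarrow s$. This proves the lower bound. The last assertion follows from (11), (12) and Le Cam's third lemma for the variables $(Z_i,Y_i)$. ∎

### A.5 Proof of Theorem 3(i)

Bounded $m$ is covered by enlarging $M$. For large $m$, work on an event of probability at least $1-\alpha$ on which $1/2\le S^2\le2$ and the bounds in (7) and Lemmas 2 and 4 hold with a constant $C$. Take $\lambda_0=4C$.

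If the indicator in (2) is zero, then $2|H|\le\hat W\le W+|H|+C\zeta$. Hence $|H|\le\min(W,Cb)+C\zeta$.

If it is one, then $|\hat Q-\rho^2S_X^2|\le W+2C\zeta$, and there are two possibilities. Either $\hat W\le2\lambda b$, which gives $W\le(2\lambda+C)b+C\zeta$. Or $D^2\le\lambda b$, and Lemma 2 gives $W\le C\rho^2\le C'(\lambda b+1/m)$.

In all cases,
$$|\hat Q-\rho^2S_X^2|\le C''\{\zeta+\min(W,b)\}.$$
With (7) and Lemma 4, this yields
$$|\hat\rho^2-\rho^2|\le C'''\big\{m^{-1}+|\rho|\,[\Psi_1(|\rho|)+\Psi_2(|\rho|)]\big\}.$$
For nonnegative numbers, $|x^2-y^2|\le E_1+yE_2$ implies $|x-y|\le\sqrt{E_1}+E_2$. This bounds $\big||\hat\rho|-|\rho|\big|$ as required. If $D$ does not have the sign of $\rho$, Lemma 2 gives $|\rho|\le C^2m^{-1/2}$. A sign error therefore adds only a multiple of $m^{-1/2}$. ∎

### A.6 Proof of Theorem 3(ii)

Suppose that two priors give values of $\rho$ at least $2r$ apart, and data laws within total variation distance $1/2$. Then every estimator errs by at least $r$, with probability at least $1/4$, under some law in their supports. It suffices to apply this to each term of the rate.

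We now drop the standardization and write $Y=\beta X+\epsilon$, where $\beta/\sqrt{1+\beta^2}=3t/4$. Thus $3t/4\le\beta\le1.2t$. With $\omega=\operatorname{var}X/\operatorname{var}\epsilon$, we have $\rho^2=\beta^2\omega/(1+\beta^2\omega)$. For $\omega\in[2/3,3/2]$, it follows that $\rho\in[t/2,t]$ and $d\rho/d\omega\asymp t$.

Let $\xi,\xi'$ be uniform on $[-\sqrt3,\sqrt3]$ and let $\epsilon_0$ be standard normal, all independent. The hypotheses are indexed by $j\in\{0,1\}$, and $c$ is a sufficiently small absolute constant. Every construction below has $\omega\in[2/3,3/2]$, $\operatorname{var}\epsilon\ge1$, $\|X\|_q\le8$ and $\kappa\le3$. It therefore belongs to $\mathcal P_q$.

We need one elementary bound. Let $Z$ be symmetric with $Z^2\le x\le1$, and let $Z'$ be an independent copy. The $\chi^2$ divergence of $Z+\epsilon_0$ from $\epsilon_0$ is $\mathrm E\cosh(ZZ')-1\le x^2$. For $k$ independent observations, it follows that
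$$\mathrm{TV}\le\{\exp(kx^2)-1\}^{1/2}. \tag{13}$$

**Step 1: the complete-data terms.** Take $\epsilon=\epsilon_0$ and $X=\{1+jc/(t\sqrt n)\}\xi$. Even if the $\xi_i$ are revealed, the Kullback–Leibler divergence is at most $c^2$. The correlations differ by a multiple of $n^{-1/2}$.

Next compare $X=\xi$ with the variable obtained by adding $n^{1/q}$ to $\xi$ with probability $c/n$. The sample laws are within total variation distance $c$. The correlations differ by a multiple of $tn^{-(1-2/q)}$.

**Step 2: changing the unranked tail.** Let $k=n-m\ge1$, $\epsilon=\epsilon_0$ and $\gamma=c\min\{1,u^{2/q}/(\beta^2\sqrt k)\}$. Put
$$X=\begin{cases}\xi&\text{with probability }1-cu,\\ u^{-1/q}\{-4+\sqrt{(1+j)\gamma}\,\xi\}&\text{with probability }cu.\end{cases}$$
The second group lies below the first. By Markov's inequality, it has at most $k$ members with probability at least $1-c$.

Reveal the group labels and the covariates in the first group. On that event these determine the observed ranks, and (13) applies to the second group with $x=6c/\sqrt k$. The total variation distance is thus $O(c)$.

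The values of $\omega$ differ by $cu^{1-2/q}\gamma$. The separation in $\rho$ is therefore of order
$$\min\{tu^{1-2/q},\,t^{-1}\sqrt{u/n}\}.$$
Steps 1 and 2 prove the bound $\Psi_1$ when $m\ge cn$.

**Step 3: exchanging signal and noise.** Suppose $m<cn$, and put $p=20m/n$. Let $U$ be an independent uniform variable on $[0,1]$, let $f\ge0$ be strictly increasing, and let $\delta\le c\beta^2$. Put
$$\epsilon=\epsilon_0+(1-j)\sqrt\delta\,\xi',\qquad X=\begin{cases}\xi+j\sqrt\delta\,\xi'/\beta&\text{with probability }1-p,\\ 4+f(U)/\beta&\text{with probability }p.\end{cases} \tag{14}$$
Under either hypothesis, $X$ and $\epsilon$ are independent. The responses in the first group have the same law under both hypotheses. The second group lies above the first. By Chebyshev's inequality, its size is in $[m,40m]$ with probability at least $0.94$. For a common $f$, the values of $\omega$ differ by at least $(1-p)\delta/\beta^2$.

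Take $f(x)=\beta x$ and $\delta=c\min(\beta^2,m^{-1/2})$. Reveal the labels and the $U_i$, and apply (13) with $x=3\delta$. The distance is at most $0.06+O(c)$. The separation is of order $\min(t,t^{-1}m^{-1/2})$, which is at least $m^{-1/2}$. With Step 1, this completes the bound $\Psi_1$.

**Step 4: monotone functions that imitate noise.** Let $\mathcal G$ consist of the functions on $[0,1]$ that, for some $l$, are constant on every interval $[i2^{-l},(i+1)2^{-l})$ in $[0,1)$. The value at $1$ is arbitrary. Let $\mathcal F\subset\mathcal G$ consist of the nondecreasing functions with values in $[0,1]$.

Fix an integer $\ell\ge1$. For $\phi\in\mathcal G$ and $v\ge0$, let $\Phi_v(\phi)$ list all mixed moments of order at most $\ell$ of the vectors
$$\big(\phi(U_{1:k})+\sqrt v\,\xi_1,\ \dots,\ \phi(U_{k:k})+\sqrt v\,\xi_k,\ \phi(1)\big),\qquad 0\le k\le\ell.$$
Here $U_{1:k}<\dots<U_{k:k}$ are uniform order statistics, and the $\xi_i$ are independent copies of $\xi$.

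**Lemma 5.** *There is $c_\ell>0$ with the following property. For every $\pi\in(0,1]$, there are finitely valued random elements $\phi_0,\phi_1$ of $\mathcal F$, each nonzero with probability at most $\pi$, such that*
$$\mathrm E\Phi_{c_\ell\pi}(\phi_0)=\mathrm E\Phi_0(\phi_1).$$

*Proof.* Let $\mathcal C$ be the convex hull of $\Phi_0(\mathcal F)$, and let $\mathcal A$ be its affine hull. At a fixed level $l$, $\Phi_0(\phi)$ is a polynomial in the $2^l+1$ values of $\phi$. The values allowed in $\mathcal F$ contain an open set. Every affine relation that holds on $\Phi_0(\mathcal F)$ therefore holds on $\Phi_0(\mathcal G)$, so $\Phi_0(\mathcal G)\subset\mathcal A$.

Add independent copies of $\sqrt v\,\xi$ to the values of $\phi$ on the $2^l$ intervals, average $\Phi_0$, and let $l\to\infty$. The order statistics fall in distinct intervals with probability tending to one, so the limit is $\Phi_v(\phi)$. Since $\mathcal A$ is finite-dimensional and hence closed, $\Phi_v(\phi)\in\mathcal A$.

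Choose $x$ in the relative interior of $\mathcal C$. Let $\phi_0$ be zero with probability $1-\pi$, and otherwise follow a finite mixture on $\mathcal F$ under which $\Phi_0$ has mean $x$. The vector $x'=\mathrm E\Phi_v(\phi_0)-\mathrm E\Phi_0(\phi_0)$ is parallel to $\mathcal A$. Because $\xi$ is symmetric, $\|x'\|\le C_\ell v$ for $v\le1$.

Thus $x+x'/\pi\in\mathcal C$ when $v=c_\ell\pi$ and $c_\ell$ is small. Define $\phi_1$ in the same way as $\phi_0$, with $x+x'/\pi$ in place of $x$. ∎

**Step 5: the term $\Psi_2$.** We may assume that $\eta<1/4$. We may also assume that $m$ is large, because $\Psi_2\le\sqrt m\,\Psi_1$. Define $z>0$ by
$$z^4=t\Psi_2(t)=\min\{t^2,(tA/m)^{4/3}\}.$$
If $u<1/2$ or $z^4\le m^{-1/2}$, then $\Psi_2\le2\Psi_1$ and there is nothing to prove. Otherwise,
$$m^{-1/8}<z\le1,\qquad m^{5/8}<mz^3\le tA,\qquad n\ge mA^2>m^{9/4}. \tag{15}$$

*The priors.* We use (14) with a random $f$. Put $a=m^{-\eta/5}$, and fix $\ell$ so that $ma^\ell\to0$. Divide $[0,1)$ into $N_1=\lceil mz^2\rceil$ equal windows. Divide each window into $N_2=\lceil1/(az^2)\rceil$ equal cells. There are at most $4m/a$ cells. Apply Lemma 5 with $\pi=1/N_2$, and set
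$$\delta=c_\ell\pi(a^2z)^2\asymp m^{-\eta}z^4.$$

Under hypothesis $j$, give each cell $C$ an independent copy of $\phi_j$, rescaled to that cell. Extend it to a function $\phi_C$ equal to its terminal value on the later cells of the same window, and to zero elsewhere. Let $f_*$ equal $iaz$ on window $i=0,\dots,N_1-1$, and put
$$f=f_*+a^2z\sum_C\phi_C.$$

With probability tending to one, the following three statements hold.

1. Every window contains at most $1/a$ nonzero $\phi_C$.
2. Every window contains at most $1/(az^2)$ of the $U_i$ from the upper group.
3. Every cell contains at most $\ell$ of these $U_i$.

Indeed, the relevant binomial means are at most $1$, $20/z^2$ and $20a$. Union bounds give failure probabilities at most $m(3a)^{1/a}$, $m(60a)^{1/a}$ and $(4m/a)(20a)^{\ell+1}$.

*Indistinguishability.* Reveal the group labels and, in the upper group, the order of the $U_i$ and their cells. This information has the same law under both hypotheses. Condition on a value for which statements 2 and 3 hold.

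The upper-group responses are then a known vector, plus a standard normal vector, plus a sum of independent vectors $Z_C$. Here $Z_C$ has coordinates
$$a^2z\,\phi_C(U_i)+(1-j)\sqrt\delta\,\xi_i'\,\mathrm I(U_i\in C).$$
By Lemma 5, the moments of $Z_C$ up to order $\ell$ agree under the two hypotheses. Moreover, for large $m$,
$$\|Z_C\|\le a^{3/2}+\sqrt{3\ell\delta}\le a.$$

In any dimension, the $(\ell+1)$th derivative of the standard normal density in a unit direction has $L^1$ norm at most $\sqrt{(\ell+1)!}$. This follows from the second moment of the Hermite polynomial. By Taylor's formula in $L^1$, switching one $Z_C$ between hypotheses changes the law by at most $a^{\ell+1}$ in total variation. Switching all cells in turn costs at most $4ma^\ell\to0$.

Now condition both priors on statement 1, which changes the distance by $o(1)$. Then $0\le f-f_*\le az$, so $f$ is nondecreasing. Add to $f$ a linear function with a sufficiently small positive slope. This changes the distance by $o(1)$, makes the law of $X$ continuous, and makes the upper-group ranks of $X$ those of $U$. The observed data laws are therefore within distance $0.06+o(1)$.

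*Membership and separation.* We have $|f-f_*|\le2az$ and, by (15), $\max f\le3amz^3\le3atA$. Since $p^{1/q}A\le\sqrt{20}$ and $pA^2\le20$, it follows that $\|X\|_q\le4+o(1)$ and $\omega\to1$. Thus both priors are supported on the required class.

Replacing $f$ by $f_*$ changes $\operatorname{var}X$ by at most
$$Cp\,\frac{az}{\beta}\Big(1+\frac{amz^3}{\beta}\Big)\le\frac{C'pmz^4}{\beta^2}\le\frac{20C'm^{-1/4}z^4}{\beta^2}=o(\delta/\beta^2).$$
Here we used (15) and $\eta<1/4$. The values of $\omega$ under the two priors are therefore at least $\delta/(2\beta^2)$ apart. The correlations are separated by a multiple of $\delta/t\asymp m^{-\eta}\Psi_2(t)$. ∎
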